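\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Att}{\mathrm{Att}}
\newcommand{\cC}{\mathcal{C}}

\title{Exactly Unbiased Softmax Attention via Stable Random Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random feature attention estimates the unnormalized attention matrix without bias and then divides by the row sums, which makes the output biased. We ask whether other features could make the \emph{normalized output} of the same algorithm exactly unbiased, with one finite width for all sequence lengths. For positive weights of finite mean, the answer is no. With heavy tails, it is yes. We present \emph{Softmax Attention Via One-sided stable Randomization} (SAVOR), which perturbs the features of each key by independent stable noise. On any set of diameter $\Delta$ in $\R^d$, its expected output is exactly softmax attention, and its variance is exactly $\eta$ times that of one sample from the attention distribution. Its width is $e^{\Delta^2}\mathrm{poly}(d,\Delta,1/\eta)$. We characterize all unbiased schemes with positive weights and prove that the factor $e^{\Delta^2}$ is optimal when $\eta\le 1/(16\Delta^2)$. On a simplex, a biased scheme reaches the same mean squared error with width $O(e^{\Delta^2/2}/\eta)$, so removing the bias squares the exponential cost.
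\end{abstract}

\section{Introduction and related work}

Linear attention \cite{favor,kath} replaces the attention matrix by a product of two thin matrices. A prefix of any length is then summarized by a sum of fixed size. The FAVOR mechanism of Choromanski et al.\ \cite{favor} builds the factors from random Fourier features \cite{rr} and comes with two guarantees, unbiasedness and uniform convergence. Its authors describe it as an unbiased estimate of the original attention algorithm. What they prove is unbiasedness of the matrix $[e^{q_i\cdot k_j}]$, before its rows are normalized. The same holds for the later positive features \cite{performer,sharp}.

Zheng, Wang and Kong \cite{lara} traced the remaining bias to self-normalization. They gave an unbiased estimator of quadratic cost and a biased one of linear cost; control variates were later used to reduce the error \cite{eva}. The Poisson sampler of \cite{levy} is unbiased for its target, but evaluates every query--key score. Rejection sampling also gives an unbiased estimate, by keeping individual keys and inspecting a random number of them. None of these methods settles whether the FAVOR algorithm itself, a ratio of two linear read-outs of a fixed-size sum, can be exactly unbiased.

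There is reason to expect that it cannot: the softmax kernel has infinite rank, and the identity must hold for every sequence at once. We show that it can, and we determine the exponential cost. For queries and keys in a set of diameter $\Delta$, our contributions are as follows.
\begin{itemize}
\item We construct SAVOR (Sec.~\ref{sec:mech}), an exactly unbiased scheme with positive weights, arbitrarily small variance factor $\eta$, and width $e^{\Delta^2}\mathrm{poly}(d,\Delta,1/\eta)$ (Theorem~\ref{thm:upper}). Only the feature maps differ from FAVOR.
\item We characterize the unbiased schemes (Theorem~\ref{thm:char}). Their weights must have infinite mean. Thus unbiasedness before normalization \emph{excludes} unbiasedness after it.
\item We prove that in the worst case every unbiased scheme has width $\Omega(e^{\Delta^2/2})$, and every unbiased scheme of small variance has width $\Omega(e^{\Delta^2})$ (Theorem~\ref{thm:lower}).
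\end{itemize}
The uniform convergence theorem of \cite{favor} uses $\widetilde O(d\,e^{\Delta^2})$ features to reach constant relative error, since the Gaussian kernel can be as small as $e^{-\Delta^2/2}$. Exact unbiasedness of the output is therefore available at the exponential price that FAVOR already pays for uniform convergence.

Other exponential lower bounds concern the variance of unnormalized kernel estimates \cite{otsuka}, the expressivity of nonnegative kernels \cite{opazo}, and approximate coresets and streaming algorithms \cite{coreset,stream}. Our lower bound isolates the cost of unbiasedness, because it fails for biased schemes of the same accuracy.

Several ingredients are classical. Normalized stable variables go back to Kingman \cite{kingman}, and Lemma~\ref{lem:shares} is the standard moment formula for normalized random measures \cite{jlp}. Stable laws and subordinators are established tools for sketching and exact sampling \cite{indyk,pw}. A condition on Laplace transforms like that of Theorem~\ref{thm:char} appears in risk allocation \cite{mfs}, for a different proportionality property of independent variables with finite means. The new steps are the realization of the required laws in finite dimension for all queries simultaneously, and the lower bound on that dimension. The Appendix contains the proofs.

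\section{Unbiased attention via the SAVOR mechanism}\label{sec:mech}

\subsection{Preliminaries: linear attention schemes}

Queries and keys lie in a set $X\subset\R^d$, with the usual factor $d^{-1/4}$ absorbed into both. For a query $q$, keys $k_1,\dots,k_L$ and values $v_1,\dots,v_L\in\R^d$, put
\[
P_j=\frac{e^{q\cdot k_j}}{\sum_l e^{q\cdot k_l}},\qquad
\Att=\sum_jP_jv_j,\qquad
\mathcal V=\sum_jP_j\|v_j-\Att\|^2 .
\]
This describes one row of bidirectional attention. It also describes one row of unidirectional attention, with the keys taken from a prefix.

A \emph{scheme of width $M$} consists of a random seed $\omega$, i.i.d.\ noises $\xi_1,\xi_2,\dots$ independent of $\omega$, and measurable maps $\phi(q,\omega),\psi(k,\omega,\xi)\in\R^M$. For each $q,k\in X$, the weight
\[
W(q,k)=\phi(q,\omega)\cdot\psi(k,\omega,\xi)
\]
must be almost surely positive. The features themselves may have either sign. With $\psi_j=\psi(k_j,\omega,\xi_j)$, the output is that of Algorithm~1 in \cite{favor}:
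\begin{equation}\label{eq:out}
\widehat{\Att}^{\top}=\frac{\phi(q,\omega)^\top\sum_j\psi_jv_j^\top}{\phi(q,\omega)^\top\sum_j\psi_j}.
\end{equation}
By positivity, this is a convex combination $\sum_j\widehat P_jv_j$ of the values. Positive random features, orthogonal or not, are schemes that ignore $\xi$.

A scheme is \emph{unbiased} if $\E\widehat{\Att}=\Att$ for every $L$ and all inputs. It has \emph{noise at most $\eta$} if $\E\|\widehat{\Att}-\Att\|^2\le\eta\mathcal V$ for every $L$ and all inputs. For comparison, averaging $m$ independent samples from $P$ gives $\eta=1/m$. Every unbiased scheme has noise at most $1$, by Jensen's inequality.

In the rest of this section, $X$ has diameter at most $\Delta$, where $\Delta\ge2$. We fix $0<\eta\le\Delta^{-2}$ and set $\alpha=1-\eta\in[\frac34,1)$. The letter $C$ denotes absolute constants.

\subsection{Towards SAVOR: weights that survive normalization}

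\begin{lemma}\label{lem:shares}
Let $W_1,\dots,W_L$ be independent positive random variables with $\E e^{-sW_j}=e^{-a_j\Psi(s)}$ for $s\ge0$, where $a_j>0$. Put $Z=\sum_ja_j$, $P_j=a_j/Z$ and $\widehat P_j=W_j/\sum_lW_l$. Then
\[
\E\widehat P=P,\qquad
\mathrm{Cov}(\widehat P)=(1-J)\big(\mathrm{diag}(P)-PP^\top\big),\qquad
J=Z^2\int_0^\infty s\,\Psi'(s)^2e^{-Z\Psi(s)}\,ds .
\]
If $\Psi(s)$ is a multiple of $s^\alpha$, then $J=\alpha$.
\end{lemma}

For example, take a positive kernel $\kappa(q,k)$ of finite rank. Multiply the features of each key by an independent scalar with Laplace transform $e^{-s^\alpha}$, that is, by a one-sided stable variable. The expected output is then attention with the kernel $\kappa^\alpha$, which can have infinite rank. Adding independent weights of this kind produces mixtures $\int\kappa^\alpha\,d\mu(\kappa)$. This costs no extra width if all the kernels $\kappa$ use the same query features. We will write the softmax kernel exactly as such a mixture, up to factors that depend on $q$ or $k$ alone.

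\subsection{Towards SAVOR: mixtures of powers of quadratics}

For a cube $I$, let $\cC(I)$ be the set of finite-valued functions on $I$ of the form $\int p(z)^\alpha\,d\mu(p)$. Here $\mu$ is a measure on the nonzero polynomials of degree at most two that are nonnegative on $I$. For a power series $H(z)=\sum_{\mathbf m}H_{\mathbf m}z^{\mathbf m}$, put $\|H\|_*=\sum_{\mathbf m}|H_{\mathbf m}|\,12^{|\mathbf m|}$. This norm is submultiplicative.

\begin{lemma}\label{lem:cone}
For every $t\ge1$, if $H$ is a power series in $t$ variables with $H(0)=0$ and $\|H\|_*\le10^{-5}\eta$, then $G=1+H$ belongs to $\cC([-1,1]^t)$. Moreover, there is a random polynomial $S$ of degree at most two, nonnegative on $[-1,1]^t$, such that
\begin{equation}\label{eq:S}
\E e^{-sS(z)}=e^{-s^\alpha G(z)}\qquad\text{for all }s\ge0,\ z\in[-1,1]^t .
\end{equation}
\end{lemma}

\subsection{Towards SAVOR: an exact formula for the error of Fourier features}

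Lemma~\ref{lem:cone} can correct an approximate kernel, provided that the relative error is a small power series in bounded ratios of low-rank kernels. We obtain such a formula by comparing approximations at neighboring temperatures. Set
\[
\tau(q,k)=-\frac{\|q-k\|^2}{4\alpha}\in[-b,0],\qquad
b=\frac{\Delta^2}{4\alpha}\ge1,\qquad
n=\Big\lceil\frac{C_0b^2}{\eta}\Big\rceil,\qquad
\varepsilon=\frac bn ,
\]
where $C_0$ is a sufficiently large absolute constant.

\begin{lemma}\label{lem:rff}
For $1\le l\le n$ there is a kernel $y_l(q,k)$, given by at most $Cd\Delta^2\varepsilon^{-2}e^{2lb/n}$ trigonometric features, such that $y_l>0$ and $|\log y_l-l\tau/n|\le\varepsilon$ on $X\times X$.
\end{lemma}

This is the usual uniform convergence of Fourier features \cite{rr,favor}. Fix these kernels once and for all, and put $y_0=1$. For $0\le l<n$ define
\[
x_l=\frac{y_l\,y_{n-l}}{y_n}-1,\qquad
x_l'=\frac{y_{l+1}\,y_{n-l}}{y_n}-1,\qquad
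x_*=\tau-\sum_{l=0}^{n-1}(x_l'-x_l).
\]
Collect the rescaled quantities $x_l/(5\varepsilon)$, $x'_l/(5\varepsilon)$ and $x_*/(26n\varepsilon^2)$ in a vector $z(q,k)\in\R^{2n+1}$.

\begin{lemma}\label{lem:identity}
There is a power series $G$ with $G(0)=1$ and $\|G-1\|_*\le10^{-5}\eta$ such that, for all $q,k\in X$,
\begin{equation}\label{eq:id}
z(q,k)\in[-1,1]^{2n+1}\qquad\text{and}\qquad
e^{-\|q-k\|^2/2}=y_n(q,k)^{2\alpha}\,G(z(q,k)).
\end{equation}
\end{lemma}

Pairing $y_l$ with $y_{n-l}$ is what preserves the exponent. The feature counts multiply, so each product has the same exponential factor $e^{2b}$ as $y_n$.

\subsection{SAVOR: Softmax Attention Via One-sided stable Randomization}

Let $S$ be the random quadratic that Lemma~\ref{lem:cone} associates with this $G$. The SAVOR weight is
\begin{equation}\label{eq:W}
W(q,k)=e^{\|k\|^2/(2\alpha)}\;y_n(q,k)^2\;S(z(q,k)).
\end{equation}
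To write it as an inner product, list the $2n+1$ kernels
\[
y_ly_{n-l}\quad(0\le l<n),\qquad y_{l+1}y_{n-l}\quad(0\le l<n),\qquad \tau y_n
\]
as $f_r(q,k)=\phi_r(q)\cdot\psi_r(k)$. Products use tensor products of features, and $\tau$ uses $d+2$ features. Both $y_n=y_0y_n$ and every coordinate of $y_nz$ are fixed linear combinations of the $f_r$. Hence $y_n^2S(z)=\sum_{r,r'}S_{rr'}f_rf_{r'}$, with coefficients $S_{rr'}$ that depend linearly on $S$ and not on $q$ or $k$. So $W(q,k)=\phi(q)\cdot\psi(k,S)$, where
\begin{equation}\label{eq:feat}
\phi(q)=\big(\phi_r(q)\otimes\phi_{r'}(q)\big)_{r,r'},\qquad
\psi(k,S)=e^{\|k\|^2/(2\alpha)}\big(S_{rr'}\,\psi_r(k)\otimes\psi_{r'}(k)\big)_{r,r'} .
\end{equation}

\begin{algorithm}[h]
\KwIn{queries $q_i\in X$, keys $k_i\in X$ and values $v_i$, for $1\le i\le L$.}
Draw independent copies $S_1,\dots,S_L$ of $S$\;
Compute $\phi(q_i)$ and $\psi_j=\psi(k_j,S_j)$ from (\ref{eq:feat})\;
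Accumulate $\sum_j\psi_j\,[\,v_j^\top\ \ 1\,]$, over all $j$ (bidirectional) or over $j\le i$ (unidirectional)\;
\Return the ratio (\ref{eq:out}) for each $q_i$\;
\caption{SAVOR.}
\end{algorithm}

\subsection{Time and space complexity analysis}

Given the noise, SAVOR takes $O(LMd)$ operations and keeps a state of $M(d+1)$ numbers, as FAVOR does. States of disjoint blocks merge by addition. The law of $S$ depends only on $\Delta$ and $\eta$, so the noise can be drawn before the input is seen. We work in exact real arithmetic and treat a draw of $S$, which is defined by a Poisson series, as a primitive.

\section{Theoretical analysis}

\begin{theorem}[Exact unbiasedness of SAVOR]\label{thm:upper}
Let $\Delta\ge2$, let $X\subset\R^d$ have diameter at most $\Delta$, and let $0<\eta\le\Delta^{-2}$. Then SAVOR is a scheme on $X$ of width
\[
M\le C\,d^4\Delta^{32}\eta^{-10}\,e^{\Delta^2}.
\]
For every sequence length and all inputs,
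\[
\E\widehat{\Att}=\Att,\qquad \E\|\widehat{\Att}-\Att\|^2=\eta\,\mathcal V .
\]
\end{theorem}

The next result shows that the condition in Lemma~\ref{lem:shares} is forced. It must even hold for almost every seed, so biases for different seeds cannot cancel on all inputs.

\begin{theorem}[Characterization]\label{thm:char}
A scheme on $X$ is unbiased if and only if, for every finite $Y\subset X$ and almost every $\omega$, there are functions $\Psi_q=\Psi_{q,\omega}$ with
\begin{equation}\label{eq:char}
\E\big[e^{-sW(q,k)}\mid\omega\big]=\exp\big(-e^{q\cdot k}\,\Psi_q(s)\big)\qquad(q,k\in Y,\ s\ge0).
\end{equation}
In particular, if $X$ has more than $M$ points, no scheme of width $M$ whose weights all have finite mean is unbiased.
\end{theorem}

Because the means are infinite, rank bounds cannot be applied to the expected weight matrix. We apply them to an exponentially damped version of it.

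\begin{theorem}[Width of unbiased schemes]\label{thm:lower}
\emph{(a)} Let $\Delta\ge2$ and $\beta=\Delta^2/2-1$. Let $X=\{x_1,\dots,x_N\}$, where $N\ge e^{2\beta}$, $\|x_i\|^2=\beta$, and $|x_i\cdot x_j|\le1$ for $i\ne j$. Such a set has diameter at most $\Delta$, and one exists whenever $d\ge\Delta^6$. For every $\eta>0$, every unbiased scheme on $X$ with noise at most $\eta$ has width
\[
M\ge10^{-3}\exp\Big(\frac{\Delta^2}{2}+\min\Big\{\frac{\Delta^2}{2},\frac1{32\eta}\Big\}\Big).
\]
\emph{(b)} If $X\subset\R^d$ contains a ball, every unbiased scheme on $X$ has width $M\ge d/2$.
\end{theorem}

Suppose that $d\ge\Delta^6$ and $\eta\le1/(16\Delta^2)$. By Theorems~\ref{thm:upper} and~\ref{thm:lower}, the optimal width $M_{\mathrm{opt}}$ of an unbiased scheme with noise at most $\eta$, in the worst case over sets of diameter at most $\Delta$, satisfies
\[
10^{-3}\,e^{\Delta^2}\ \le\ M_{\mathrm{opt}}\ \le\ \mathrm{poly}(d,1/\eta)\,e^{\Delta^2}.
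\]

\paragraph{Accuracy alone does not force this width.}
Take the $x_i$ in Theorem~\ref{thm:lower}(a) to be orthogonal, and put $\Lambda=e^\beta$. Let the seed be a uniformly random map $h:X\to\{1,\dots,M\}$, and let
\[
W(q,k)=1+(\Lambda-1)\mathbf 1[h(q)=h(k)].
\]
This scheme has width $M$. Let $F$ be the set of positions with $k_j\ne q$ and $h(k_j)=h(q)$, and let $\pi=\sum_{j\in F}P_j$. By Cauchy--Schwarz and $(1+x)^2\ge4x$,
\[
\|\widehat{\Att}-\Att\|^2
=\frac{(\Lambda-1)^2\big\|\sum_{j\in F}P_j(v_j-\Att)\big\|^2}{(1+(\Lambda-1)\pi)^2}
\le\frac{\Lambda}{4}\sum_{j\in F}P_j\|v_j-\Att\|^2 .
\]
Each position is in $F$ with probability at most $1/M$, so the noise is at most $\Lambda/(4M)$. At $\eta=1/(16\Delta^2)$, width $O(\Delta^2e^{\Delta^2/2})$ thus suffices with bias, while $\Omega(e^{\Delta^2})$ is necessary without it.

\section{Conclusion}

Linear attention of fixed finite width can equal softmax attention in expectation at every sequence length. With positive weights this requires token-level noise of infinite mean. At small variance, the optimal worst-case width is $e^{\Delta^2}$ up to polynomial factors.

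SAVOR settles existence and the exponent, but its constants and polynomial factors are far too large for practice, and we report no experiments. Three gaps remain. The power of $d$ lies between $1$ and $4$. At constant noise, the coefficient of $\Delta^2$ in the exponent lies between $1/2$ and $1$. Finally, the matching lower bound is for the worst set of a given diameter, and particular sets, such as balls, may be cheaper.

\appendix
\section*{APPENDIX: Exactly Unbiased Softmax Attention via Stable Random Features}

\section{Theoretical results: the construction}

\subsection{Proof of Lemma~\ref{lem:shares}}

Since $0<W_j<\infty$, the function $\Psi$ is a smooth, concave, increasing bijection of $(0,\infty)$. Also $\E[W_je^{-sW_j}]=a_j\Psi'(s)e^{-a_j\Psi(s)}$. Use $1/x=\int_0^\infty e^{-sx}ds$ and $1/x^2=\int_0^\infty se^{-sx}ds$ with $x=\sum_lW_l$. For $j\ne l$, independence gives
\[
\E\widehat P_j=\int_0^\infty a_j\Psi'e^{-Z\Psi}ds=P_j,\qquad
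\E\widehat P_j\widehat P_l=a_ja_l\int_0^\infty s\,\Psi'^2e^{-Z\Psi}ds=JP_jP_l .
\]
Since $\sum_l\widehat P_l=1$, it follows that $\E\widehat P_j^2=P_j-JP_j(1-P_j)$. This proves the covariance formula. If $s\Psi'=\alpha\Psi$, the substitution $u=\Psi(s)$ gives $J=\alpha Z^2\int_0^\infty ue^{-Zu}du=\alpha$. \qed

\subsection{Proof of Lemma~\ref{lem:cone}}

The set $\cC(I)$ contains the nonnegative constants. It is closed under countable nonnegative combinations with finite sum.

\paragraph{Step 1: monomials as potentials.}
Put $\nu=2\eta=2-2\alpha\in(0,\frac12]$, and on $(-1,1)$ let
\[
d\lambda(s)=\pi^{-1}\cos(\pi\nu/2)\,(1-s^2)^{(\nu-1)/2}\,ds .
\]
Let $R_j=C_j^{(\nu/2)}/C_j^{(\nu/2)}(1)$ be the normalized Gegenbauer polynomials. We use the identity of P\'olya and Szeg\H{o} \cite{ps}, valid for $0<\nu<1$:
\[
\int|x-s|^{-\nu}R_j(s)\,d\lambda(s)=\frac{\nu(\nu+1)\cdots(\nu+j-1)}{j!}\,R_j(x)\qquad(|x|\le1).
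\]
The factor on the right is $1$ for $j=0$ and at least $\nu/j$ for $j\ge1$. Taking $j=0$ and $x=0$ shows that $\lambda$ has mass at most $1$.

We also use two standard facts \cite{dlmf}. First, $|R_j|\le1$ on $[-1,1]$. Second, $x^m$ is a nonnegative combination of $R_0,\dots,R_m$; its coefficients sum to one, by evaluation at $x=1$. Consequently there are polynomials $r_m$ with
\[
x^m=\int|x-s|^{-\nu}r_m(s)\,d\lambda(s),\qquad \|r_m\|_\infty\le(m+1)/\nu .
\]

\paragraph{Step 2: perturbing a convex quadratic.}
For bounded $r$ define
\[
Tr(x)=\frac1{2\alpha(2\alpha-1)}\int|x-s|^{2\alpha}r(s)\,d\lambda(s).
\]
If $r\ge0$ then $Tr\in\cC([-1,1])$, because $|x-s|^{2\alpha}=((x-s)^2)^\alpha$. By Fubini's theorem, $(Tr)'$ is absolutely continuous with derivative $\int|x-s|^{-\nu}r\,d\lambda$. Since $\alpha\ge\frac34$, both $|Tr(0)|$ and $|(Tr)'(0)|$ are at most $2\|r\|_\infty$. Since $T1$ is even, $T1(x)=x^2/2+c_2$ on $[-1,1]$, with $0\le c_2\le\frac43$.

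For $h=\sum_mh_mx^m$ put $[h]=\sum_m(m+1)^3|h_m|$, and suppose that $[h]\le\nu/6$. Let $r=\sum_{m\ge2}m(m-1)h_mr_{m-2}$. Then $\|r\|_\infty\le\frac16$ and $(Tr)''=h''$. Hence $h=Tr+c_0+c_1x$ with $|c_0|,|c_1|\le\frac12$. For $|x|\le\frac12$,
\[
T(1+r)(x)+T1(x+c_1)=x^2+h(x)+\big(2c_2+c_1^2/2-c_0\big).
\]
The constant in parentheses is less than $4$. We conclude that
\begin{equation}\label{eq:convex}
4+x^2+h\in\cC([-\tfrac12,\tfrac12])\qquad\text{whenever }[h]\le\eta/3 .
\end{equation}

\paragraph{Step 3: cancelling the quadratic.}
Let $\sigma=10^{-3}$. The following function belongs to $\cC([-\frac12,\frac12])$:
\[
\frac{(1-\sigma x^2)^\alpha}{\alpha\sigma}=\frac1{\alpha\sigma}-x^2-\bar h(x),\qquad
\bar h(x)=\sum_{j\ge2}\frac1\alpha\Big|\binom\alpha j\Big|\sigma^{j-1}x^{2j}.
\]
For $j\ge2$ we have $\alpha^{-1}|\binom\alpha j|\le\eta$. Thus $[\bar h]\le\eta\sum_{j\ge2}(2j+1)^3\sigma^{j-1}\le\eta/6$. If $[h]\le\eta/6$, apply (\ref{eq:convex}) to $h+\bar h$ and add the function above. Since $4+1/(\alpha\sigma)\le1400$, we obtain $1400+h\in\cC([-\frac12,\frac12])$.

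Take $h=\pm\frac\eta6(m+1)^{-3}x^m$, rescale the interval, and use $(m+1)^3\le8\cdot2^m$ and $1400\cdot48<10^5$. After mixing with the constant $1$, we get
\begin{equation}\label{eq:oned}
1\pm10^{-5}\eta\,4^{-m}x^m\in\cC([-1,1])\qquad(m\ge1).
\end{equation}

\paragraph{Step 4: several variables.}
For independent uniform signs $\epsilon_1,\dots,\epsilon_m$ and any indices $i_1,\dots,i_m$, possibly repeated,
\[
\E\Big[\epsilon_1\cdots\epsilon_m\Big(\frac1m\sum_{r=1}^m\epsilon_rz_{i_r}\Big)^m\Big]=\frac{m!}{m^m}\,z_{i_1}\cdots z_{i_m}.
\]
The linear form in parentheses maps $[-1,1]^t$ into $[-1,1]$, and $m!/m^m\ge3^{-m}$. Substitute it in (\ref{eq:oned}), with the sign $\pm\epsilon_1\cdots\epsilon_m$, and average. This shows that $1\pm10^{-5}\eta\,12^{-|\mathbf m|}z^{\mathbf m}\in\cC([-1,1]^t)$ for every $\mathbf m\neq0$. By the bound on $\|H\|_*$, the function $G=1+H$ is a countable convex combination of these functions and $1$. Hence $G=\int p^\alpha d\mu(p)\in\cC([-1,1]^t)$.

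\paragraph{Step 5: the random quadratic.}
Fix a norm on the polynomials of degree at most two. By compactness and homogeneity, $\|p\|^\alpha$ is at most a constant times $\int_{[-1,1]^t}|p|^\alpha dz$. Since $G$ is bounded, $\int\|p\|^\alpha d\mu<\infty$. Let $(u_i,p_i)$ be a Poisson process with intensity
\[
\frac{\alpha}{\Gamma(1-\alpha)}\,u^{-1-\alpha}\,du\,d\mu(p),\qquad u>0 .
\]
The integral of $\min(1,u\|p\|)$ against this intensity is a constant times $\int\|p\|^\alpha d\mu$. So $S=\sum_iu_ip_i$ converges absolutely almost surely. Campbell's formula gives
\[
-\log\E e^{-sS(z)}=\frac{\alpha}{\Gamma(1-\alpha)}\iint\big(1-e^{-sup(z)}\big)u^{-1-\alpha}\,du\,d\mu(p)=s^\alpha G(z).
\]
This is (\ref{eq:S}). \qed

\subsection{Proof of Lemma~\ref{lem:rff}}

Draw $\theta_1,\dots,\theta_m$ independently from $\mathcal N(0,\frac{l}{2\alpha n}I_d)$, and let $y_l(q,k)=\frac1m\sum_r\cos(\theta_r\cdot(q-k))$. This kernel has $2m$ features and mean $e^{l\tau/n}$. Apply symmetrization, and then the contraction inequality \cite[Theorem 4.12]{lt} to the $1$-Lipschitz function $\cos-1$. Each step costs a factor $2$, so with independent signs $\epsilon_r$,
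\[
\E\sup_{\|q-k\|\le\Delta}|y_l-e^{l\tau/n}|\le4\Delta\,\E\Big\|\frac1m\sum_r\epsilon_r\theta_r\Big\|\le4\Delta\sqrt{d/m}.
\]
For $m=\lceil64d\Delta^2\varepsilon^{-2}e^{2lb/n}\rceil$, some draw has error at most $\frac\varepsilon2e^{-lb/n}$. Its relative error is at most $\varepsilon/2$, which proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:identity}}

For large $C_0$ we have $\varepsilon\le1/120$. By Lemma~\ref{lem:rff},
\[
|\log(1+x_l)|\le3\varepsilon,\qquad|\log(1+x'_l)|\le3\varepsilon+|\tau|/n\le4\varepsilon .
\]
Hence $|x_l|,|x'_l|\le5\varepsilon$. The product of the ratios $(1+x'_l)/(1+x_l)=y_{l+1}/y_l$ telescopes to $y_n$. With $\rho(x)=x-\log(1+x)$, this gives the exact identity
\begin{equation}\label{eq:tele}
\tau-\log y_n=x_*+\sum_{l=0}^{n-1}\big(\rho(x'_l)-\rho(x_l)\big).
\end{equation}
Now $0\le\rho(x)\le x^2$ for $|x|\le\frac12$, and $n\varepsilon=b\ge1$. Thus $|x_*|\le\varepsilon+25n\varepsilon^2\le26n\varepsilon^2$, and $z(q,k)$ lies in the cube.

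In the formal variables $z_l,z'_l,z_*$, define $G=e^{F}$, where
\[
F(z)=2\alpha\Big[26n\varepsilon^2z_*+\sum_{l=0}^{n-1}\big(\rho(5\varepsilon z'_l)-\rho(5\varepsilon z_l)\big)\Big].
\]
Multiplying (\ref{eq:tele}) by $2\alpha$ and exponentiating gives (\ref{eq:id}). Since $60\varepsilon\le\frac12$, we have $\|\rho(5\varepsilon z_l)\|_*\le(60\varepsilon)^2$. Therefore
\[
\|F\|_*\le2(312+7200)\,n\varepsilon^2\le16000\,\eta/C_0 .
\]
Finally $\|G-1\|_*\le e^{\|F\|_*}-1\le10^{-5}\eta$ for large $C_0$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

By (\ref{eq:S}), (\ref{eq:id}) and (\ref{eq:W}),
\[
-\log\E e^{-sW(q,k)}=s^\alpha e^{\|k\|^2/2}\,y_n^{2\alpha}G(z)=e^{q\cdot k}\cdot e^{-\|q\|^2/2}s^\alpha .
\]
Letting $s\to\infty$ shows that $W(q,k)>0$ almost surely. For a fixed query, the weights at different positions are independent. Lemma~\ref{lem:shares}, with $a_j=e^{q\cdot k_j}$ and $J=\alpha$, gives both identities.

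By Lemma~\ref{lem:rff}, each of the $2n+1$ kernels $f_r$ has at most $Cd^2\Delta^4\varepsilon^{-4}e^{2b}$ features. The width in (\ref{eq:feat}) is the square of the total, so $M\le Cn^2d^4\Delta^8\varepsilon^{-8}e^{4b}$. It remains to substitute $n\le C\Delta^4/\eta$, $\varepsilon^{-1}\le C\Delta^2/\eta$ and $4b=\Delta^2/\alpha\le\Delta^2+\frac43$. \qed

\section{Theoretical results: necessary conditions}

\subsection{Proof of Theorem~\ref{thm:char}}

Sufficiency is Lemma~\ref{lem:shares}, applied conditionally on $\omega$.

For necessity, fix $q,k,\tilde k\in X$ and put $a=e^{q\cdot\tilde k}/e^{q\cdot k}$. Let $f$ and $\tilde f$ be the Laplace transforms of $W(q,k)$ and $W(q,\tilde k)$ given $\omega$. Each decreases continuously from $1$ to $0$. Given $\omega$, draw $s^*$ with density $-f'$, which is positive on $(0,\infty)$. Put $U=f(s^*)$ and $V=\tilde f(s^*)$. Then $U$ is uniform on $(0,1)$.

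Consider $m+1$ copies of $k$ followed by $m'$ copies of $\tilde k$. Unbiasedness at the first position gives
\[
\frac1{m+1+am'}=\E\widehat P_1=\E\int_0^\infty(-f')\,f^m\tilde f^{\,m'}ds=\E\big[U^mV^{m'}\big]
\]
for all integers $m,m'\ge0$. These are also the mixed moments of $(U,U^a)$. Moments determine a law on $[0,1]^2$, so $V=U^a$ almost surely. Thus, for almost every $\omega$, we have $\tilde f=f^a$ almost everywhere, and then everywhere by continuity. Applying this to the finitely many triples in $Y$ proves (\ref{eq:char}).

For the last assertion, take $|Y|=M+1$ and suppose that the scheme is unbiased with finite means. Fix $\omega$ for which (\ref{eq:char}) holds and the conditional means on $Y$ are finite and positive. These means are $\Psi'_q(0+)\,e^{q\cdot k}$. They form an invertible matrix, because the exponential kernel is strictly positive definite. But each column is the mean of a random vector in the subspace $\{(\phi(q,\omega)\cdot w)_{q\in Y}:w\in\R^M\}$. So the rank is at most $M$, a contradiction. \qed

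\subsection{Proof of Theorem~\ref{thm:lower}(a)}

Put $\Lambda=e^\beta$ and $\delta=e/\Lambda$. Squared distances in $X$ are at most $2\beta+2=\Delta^2$. For existence, draw $N=\lceil\Lambda^2\rceil\le e^{\Delta^2}$ independent uniform points of $\{\pm\sqrt{\beta/d}\}^d$. By Hoeffding's inequality, some pair has $|x_i\cdot x_j|>1$ with probability at most $N^2e^{-d/(2\beta^2)}$. This is less than $1$ when $d\ge\Delta^6$.

\paragraph{Step 1: a trace bound.}
Use each $x_i$ once as a query and once as a key. The normalized weight matrix is stochastic and has rank at most $M$. Its eigenvalues have modulus at most one, so its trace is at most $M$. Taking expectations,
\[
M\ge\frac{N\Lambda}{\Lambda+eN}\ge\frac\Lambda4 .
\]
Set $u_0=1/(8M\delta)<1$ and $R=\lceil\log_4(2/u_0)\rceil$. If $R>1/(32\eta)$, then $16M\delta>4^{R-1}$ gives
\[
M\ge\frac{e^{\Delta^2/2+1/(32\eta)}}{64e^2},
\]
and we are done. We are also done if $M>N/4$, since $N\ge e^{\Delta^2-2}$. Assume from now on that $R\le1/(32\eta)$ and $M\le N/4$.

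\paragraph{Step 2: small variance makes the Laplace exponents nearly linear.}
Let $\Phi_i(s)=-\log\E[e^{-sW(x_i,x_i)}\mid\omega]$. By Theorem~\ref{thm:char}, for almost every $\omega$,
\begin{equation}\label{eq:off}
\E\big[1-e^{-sW(x_i,x_j)}\mid\omega\big]\le\delta\,\Phi_i(s)\qquad(j\ne i).
\end{equation}
For $u=\Phi_i(s)$ define $\gamma_i(u)=s\Phi_i'(s)/\Phi_i(s)$. By concavity, $0<\gamma_i\le1$.

Apply Lemma~\ref{lem:shares}, given $\omega$, to the query $x_i$ and $m\ge2$ copies of the key $x_i$, with values that are not all equal. The substitution $u=\Phi_i(s)$ gives
\[
1-J=\int_0^\infty(1-\gamma_i(u))\,(mu)^2e^{-mu}\,\frac{du}u\ \ge\ \frac14\int_{1/m}^{4/m}(1-\gamma_i(u))\,\frac{du}u .
\]
The noise assumption says that $\E_\omega(1-J)\le\eta$. The intervals $[1/m,4/m]$ with $m=2\cdot4^r$, $0\le r<R$, cover $[u_0,2]$. Hence
\[
I_i:=\int_{u_0}^2(1-\gamma_i(u))\,\frac{du}u\qquad\text{satisfies}\qquad\E_\omega I_i\le4\eta R\le\frac18 .
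\]
Call $i$ \emph{good} if $I_i\le\frac14$. By Markov's inequality, each index is good with probability at least $\frac12$. Fix a seed for which at least $N/2$ indices are good, (\ref{eq:off}) holds, and all weights are almost surely positive. All expectations below are conditional on this seed.

The function $u(1-\gamma_i(u))=\Phi_i(s)-s\Phi'_i(s)$ is nondecreasing, by concavity. So for good $i$ and $u\in[u_0,1]$,
\[
\frac14\ge\int_u^{2u}w(1-\gamma_i(w))\,\frac{dw}{w^2}\ge\frac{1-\gamma_i(u)}2 .
\]
Thus $\gamma_i\ge\frac12$ on $[u_0,1]$, and there $1/\gamma_i\le1+2(1-\gamma_i)$. It follows that
\[
\log\frac{\Phi_i^{-1}(1)}{\Phi_i^{-1}(u_0)}=\int_{u_0}^1\frac{du}{u\,\gamma_i(u)}\le\log\frac1{u_0}+\frac12 .
\]
Multiply each query vector $\phi_i=\phi(x_i,\omega)$ by the positive number $\Phi_i^{-1}(u_0)$. This preserves (\ref{eq:off}). With $T=2/u_0$, the rescaled exponents satisfy
\begin{equation}\label{eq:scaled}
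\Phi_i(1)=u_0,\qquad\Phi_i(T)\ge1\qquad\text{for all good }i .
\end{equation}

\paragraph{Step 3: a damped mean matrix.}
Among the good $\phi_i$, choose a basis $\{\phi_l:l\in\mathcal B\}$ of their span with maximal volume, that is, a barycentric spanner \cite{ak}. Then $|\mathcal B|\le M$. By Cramer's rule, every good $\phi_i$ has coefficients in $[-1,1]$ in this basis.

Write $W_{ij}=\phi_i\cdot\psi(x_j,\omega,\xi)$ and $Y_j=\sum_{l\in\mathcal B}W_{lj}$. Since the weights are positive, $W_{ij}\le Y_j$ for every good $i$. For good $i,j\notin\mathcal B$ define
\[
B_{ij}=\E\big[W_{ij}\,e^{-Y_j}\big].
\]
The damping factor does not depend on $i$. So all columns of $B$ lie in $\{(\phi_i\cdot w)_i:w\in\R^M\}$, and $\operatorname{rank}B\le M$.

For $i\ne j$, use $W_{ij}\le Y_j$, the inequality $we^{-w}\le1-e^{-w}$, (\ref{eq:off}) and (\ref{eq:scaled}) to get
\[
0\le B_{ij}\le\E\big[1-e^{-W_{ij}}\big]\le\delta u_0 .
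\]
On the diagonal, $i\notin\mathcal B$ gives $\E[1-e^{-Y_i}]\le\sum_{l\in\mathcal B}\E[1-e^{-W_{li}}]\le M\delta u_0=\frac18$. Therefore
\[
TB_{ii}\ge\E\big[(1-e^{-TW_{ii}})\,e^{-Y_i}\big]\ge\E\big[1-e^{-TW_{ii}}\big]-\E\big[1-e^{-Y_i}\big]\ge1-\frac1e-\frac18\ge\frac12 ,
\]
so $B_{ii}\ge u_0/4$.

\paragraph{Step 4: rank.}
Divide each row of $B$ by its diagonal entry. The resulting matrix $B'$ has order $N'\ge N/2-M\ge\Lambda^2/4$, unit diagonal, and off-diagonal entries in $[0,4\delta]$. The standard inequality $\operatorname{rank}B'\ge(\operatorname{tr}B')^2/\|B'\|_F^2$ (compare \cite{alon}) gives
\[
M\ge\frac1{1/N'+16\delta^2}\ge\frac{\Lambda^2}{4+16e^2}\ge10^{-3}e^{\Delta^2}.
\]
This completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:lower}(b)}

Let $X$ contain the closed ball with center $k_0$ and radius $r$. Use the keys $k_0$ and $k_j=k_0+re_j$ for $1\le j\le d$. Use the $t^d$ queries $k_0+\frac{r}{t\sqrt d}\,w$ with $w\in\{1,\dots,t\}^d$, where $t\ge2$. Fix a seed for which (\ref{eq:char}) and positivity hold on these points. Rescale each $\phi(q)$ so that $e^{q\cdot k_0}\Psi_q(1)=1$. For an independent standard exponential variable $\zeta$,
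\[
\Pr\big[\phi(q)\cdot\psi(k_j,\xi)<\zeta\big]=\E e^{-W(q,k_j)}=\exp(-e^{r\,q\cdot e_j}).
\]
For two distinct queries, these probabilities differ by at least $c/t$ for some $j$, where $c>0$ does not depend on $t$.

For each $j$, draw $m=O(t^2\log t)$ independent copies of $(\psi(k_j,\xi),\zeta)$, with an implied constant independent of $t$. By Hoeffding's inequality and a union bound, some draw estimates all $d\,t^d$ probabilities to within $c/(3t)$. The vectors $\phi(q)$ then have pairwise distinct membership patterns in $dm$ open affine half-spaces of $\R^M$. There are at most $(dm+1)^M$ such patterns. Hence $t^d\le(dm+1)^M$, and letting $t\to\infty$ gives $M\ge d/2$. \qed

\end{document}
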